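# The maximum number of strict local minima of a class of generalized fractional functions on a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=a^Tx+(c^Tx+c_0)/(d^Tx+d_0)^p$, with $d$ and $d_0$ positive. Carosi and Martein studied when such a function is pseudoconvex, so that its local minima are global. We determine how far this property can fail. On an $n$-dimensional box, the maximum number of strict local minimum points is exactly $n(n+1)/2+1$ for every real $p\ne0,\pm1$. It is exactly $n(n-1)/2+1$ for $p=\pm1$ and $n\ge3$. For $p>0$, $p\neq1$, the second number is reached arbitrarily close to a convex member of the class, by functions which are convex in each variable. In contrast, pseudoconvexity on the faces of dimension at most two makes every stationary point a global minimum point.

**JEL classification:** C61

**AMS classification:** 90C32, 90C26, 26B25

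**Keywords:** Generalized fractional programming, Local minima, Pseudoconvexity

## I. Introduction

A fractional program with a pseudoconvex objective can be solved by local search. For this reason Carosi and Martein [3] investigated the pseudoconvexity, on the nonnegative orthant, of a linear function plus an affine function divided by the $p$-th power of another one, with $p>0$, $p\ne1$. The exponent $p=1$ is treated in [2]. Their analysis rests on two facts: pseudoconvexity forces the three coefficient vectors to have rank at most two, and the test can then be reduced to conditions on the edges. It is natural to ask how much of the local-global property survives beyond these hypotheses.

Nonglobal local optima have long been known to occur for $p=1$ [10]. For $p=\pm1$, minimization over a general polytope is NP-hard [7], and parametric simplex methods are available [1, 6]. On a box, low-rank problems can be solved by listing the faces of a zonotope (see [4], and [8] for polytopes with few edge directions). For the present class this approach leads to $O(n^2)$ candidate faces. The closest lower bound known to us is geometric: a planar section of a three-dimensional zonotope with $n$ generators can have $\Omega(n^2)$ vertices, by an example of Eppstein extended in [9]. These results count faces, and do not say how many of them can carry local minima of one function.

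In this paper we find the exact maximum number of strict local minima on a box, for every $n$ and every $p\ne0$. For $p\ne\pm1$ and $n\geq 2$, it is $n+2$ under the rank condition of [3] and $n(n+1)/2+1$ without it. The upper bound uses the optimal level solutions of [1], together with an inequality between two stationary points. The matching examples use geometrically decreasing scales, a device familiar from [5]. We then show that, without the rank condition, pseudoconvexity on the edges still allows $n(n-1)/2+1$ strict local minima, while pseudoconvexity on the two-dimensional faces restores the local-global property.

## II. Statement of the problem and preliminaries

We deal with the functions

$$f(x)=a^Tx+\frac{c^Tx+c_0}{(d^Tx+d_0)^p},\qquad d\in\operatorname{int}\mathbb R^n_+,\quad d_0>0,\quad p\ne0. \tag{1}$$

Additive constants are ignored. Negative exponents are allowed; in particular, $p=-1$ gives a linear function plus a product of two affine ones. Throughout, $P\subseteq\mathbb R^n_+$ is a nonempty polyhedron and $Q=[0,1]^n$. Any full-dimensional box in $\mathbb R^n_+$ is carried to $Q$ by a translation and a scaling which preserve the form (1).

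**Definition 1** *The function $f$ is pseudoconvex on a convex set $S$ if $\nabla f(x)^T(x'-x)<0$ whenever $x,x'\in S$ and $f(x')<f(x)$. A point $x\in P$ is stationary if $\nabla f(x)^T(x'-x)\ge0$ for all $x'\in P$.*

We denote by $N(f,P)$ the number of strict local minimum points of $f$ on $P$. We denote by $e_j(P)$ the number of $j$-dimensional faces of $P$, where parallel faces are counted once and $P$ is a face of itself. Thus $e_1(Q)=n$ and $e_2(Q)=\binom n2$.

Set
$$\pi(x)=(w,u,v)=(a^Tx,\ c^Tx+c_0,\ d^Tx+d_0),\qquad Z=\pi(P),\qquad F(w,u,v)=w+uv^{-p}.$$
Then $f=F\circ\pi$, and $x$ is stationary for $f$ on $P$ exactly when $\pi(x)$ is stationary for $F$ on $Z$. We need two further facts.

**(a)** $N(f,P)\le N(F,Z)$. Indeed, an affine map of a polyhedron onto its image is open, and $f$ is constant on its fibers, which are convex.

**(b)** Every $j$-dimensional face of $Z$ is a union of injective images of $j$-dimensional faces of $P$. Hence $e_j(Z)\le e_j(P)$. To see this, note that $\pi$ is injective on the smallest face of $P$ containing a given vertex of a fiber. The finitely many images so obtained are closed and cover the face of $Z$, so those of dimension less than $j$ can be discarded.

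Let $J$ be the range of $v$ on $Z$. If $J$ is a point, then $f$ is affine on $P$ and our statements about $P$ are trivial, so we exclude this case. For $v\in J$, the section $Z_v$ of $Z$ at level $v$ is compact, and $F$ is affine on it. Let $\Psi(v)$ be the minimum of $F$ on $Z_v$, and let $M(v)$ be the convex set where it is attained.

For $y\in\mathbb R$, let $G(v,y)$ be the face of $Z$, possibly empty, on which the linear form with coefficients $(1,v^{-p},-y)$ is minimal. Its dimension is at most two. We call $y$ a *multiplier at level $v$* if $G(v,y)$ meets $Z_v$, in which case $G(v,y)\cap Z_v=M(v)$. By linear programming duality, every level has a multiplier. Moreover,
$$\nabla F(z)=(1,v^{-p},-\mu(z)),\qquad \mu(z)=puv^{-p-1}.$$
Hence $z\in Z_v$ is stationary if and only if $z\in M(v)$ and $\mu(z)$ is a multiplier.

An edge of $Z$ is *transversal* if $v$ is not constant on it. We write its direction as $g=(\alpha,\gamma,1)$ and set
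$$y_g(v)=\alpha+\gamma v^{-p},\qquad \Phi_g(v)=\alpha v^{p+1}+(1-p)\gamma v.$$
A direct computation gives

$$\nabla F(z)^Tg=y_g(v)-\mu(z)=v^{-p-1}\left[\Phi_g(v)-p(u-\gamma v)\right], \tag{2}$$

and $u-\gamma v$ is constant along the edge.

The first lemma describes $\Psi$ on either side of a level.

**Lemma 2** *The function $\Psi$ is continuous. If $v\in J$ is not the right endpoint of $J$, there is a transversal edge $E^+$, with direction $g^+$, which meets $M(v')$ for all $v'\ge v$ close to $v$ and satisfies $E^+\subseteq G(v,y^+)$, where $y^+=y_{g^+}(v)$. The same holds on the left, with $E^-,g^-,y^-$. If $z^\pm$ is the point of $E^\pm$ at level $v$, then*

$$\Psi'_\pm(v)=y^\pm-\mu(z^\pm),\qquad y^-\le y\le y^+\ \text{ for every multiplier } y \text{ at level } v. \tag{3}$$

**Proof** For a transversal edge $E$ with direction $g$, let $I(E)$ be the set of levels $v$ met by $E$ for which $E\subseteq G(v,y_g(v))$. The vector $(1,v^{-p},-y_g(v))$ is affine in $v^{-p}$, and the linear forms minimized on all of $E$ form a closed convex cone. Therefore $I(E)$ is a closed interval, possibly empty. On it, $\Psi$ coincides with $F$ along $E$.

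A given two-dimensional face can equal $G(v,y)$ for at most one $v$. Discard these levels and the levels of the vertices. At any remaining level, the face $G(v,y)$ given by a multiplier is a transversal edge. So the finitely many closed intervals $I(E)$ cover a dense subset of $J$, hence all of $J$. This gives continuity and the edges $E^\pm$.

The formula for $\Psi'_\pm$ follows from (2). Finally, $z^\pm\in G(v,y)$ and $\pm g^\pm$ is a feasible direction at $z^\pm$, so $\pm(y^\pm-y)\ge0$. □

**Lemma 3** *Let $v\in\operatorname{int}J$ be a local maximum point of $\Psi$. Then there is a stationary point $z\in Z_v$ of one of the following types:*

*A) $G(v,\mu(z))$ is two-dimensional;*

*B) $z$ is in the relative interior of a transversal edge along which $F$ coincides with $\Psi$ near $v$.*

**Proof** From (3) we get
$$\mu(z^-)\le y^-\le y^+\le\mu(z^+).$$
Choose $z\in[z^-,z^+]\subseteq M(v)$ with $\mu(z)=y^-$. This point is stationary, and $G=G(v,y^-)$ contains $E^-$ and $M(v)$. If $G$ is not two-dimensional, then $G=E^-$ and $z^-=z^+=z$. The four numbers above are then equal, so $E^+\subseteq G$. Hence $E^+=E^-$, and B) holds. □

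The next inequality will prevent an edge direction from producing two points of type B.

**Lemma 4** *Let $z,z'$ be stationary points at levels $v<v'$, and let $g=(\alpha,\gamma,1)$ be orthogonal to both $\nabla F(z)$ and $\nabla F(z')$. Then $\Phi_g(v)\le\Phi_g(v')$.*

**Proof** Put $s=v^{-p}$ and $s'=(v')^{-p}$. By (2), $\mu(z')-\mu(z)=\gamma(s'-s)$. Adding the two stationarity inequalities and using (2) again, we obtain
$$0\ge(\nabla F(z')-\nabla F(z))^T(z'-z)=(s'-s)\left[(u'-\gamma v')-(u-\gamma v)\right]=\frac{s'-s}{p}\left[\Phi_g(v')-\Phi_g(v)\right].$$
The factor $(s'-s)/p$ is negative for every $p\ne0$. □

We can now bound the number of minima on any polyhedron in the orthant.

**Theorem 5** *For every function (1) the following hold:*

*i) $N(f,P)\le1+e_1(Z)+e_2(Z)\le1+e_1(P)+e_2(P)$;*

*ii) if $\operatorname{rank}[c,d]=1$, then $N(f,P)\le1+e_1(Z)$;*

*iii) if $f$ is pseudoconvex on every edge of $P$, then $N(f,P)\le1+e_2(P)$;*

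*iv) if $p=\pm1$, then $N(f,P)\le1+\max\left\{e_1(P),\binom{e_1(P)}2\right\}$.*

**Proof** By (a) it is enough to count for $F$ on $Z$. If $z\in Z_v$ is a strict local minimum point, then $M(v)=\{z\}$, because $F$ is affine on $Z_v$. By Lemma 2, $v$ is then a strict local minimum point of $\Psi$.

Take $N$ such points; their levels $v_1<\dots<v_N$ are distinct. In each interval $[v_i,v_{i+1}]$, the smallest maximum point of $\Psi$ is interior. Applying Lemma 3 there gives $N-1$ stationary points at different levels.

i) The faces belonging to points of type A are pairwise nonparallel, since their normals $(1,v^{-p},-\mu)$ are. So there are at most $e_2(Z)$ such points.

Consider a point of type B, at level $v$, on an edge with direction $g$. Along this edge $F$ has a local maximum at $v$ and is strictly smaller just to the left. By (2), $\Phi_g$ is not constant and $\Phi_g'(v)\le0$.

Suppose that a second point of type B, at level $v'>v$, has the same direction. The derivative
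$$\Phi_g'(t)=(p+1)\alpha t^p+(1-p)\gamma$$
is monotone, so it is nonpositive on $[v,v']$. As $\Phi_g$ is analytic and nonconstant, $\Phi_g(v')<\Phi_g(v)$, contrary to Lemma 4. So there are at most $e_1(Z)$ points of type B.

ii) Here $Z$ lies in a plane parallel to $(1,0,0)$. This vector is never orthogonal to $\nabla F$, so type A does not occur.

iii) By (b), a point of type B and a short segment to its left lie in the image of one edge of $P$. The derivative along that edge vanishes at the point, while $f$ takes smaller values on the segment. This contradicts pseudoconvexity, so type B does not occur.

iv) Now $\Phi_g'(t)$ equals $2\alpha t$ or $2\gamma$. Hence, if $g$ is the direction of a point of type B, $\Phi_g$ is strictly decreasing on $(0,\infty)$. By Lemma 4, $g$ is parallel to no face of type A.

Let $b$ be the number of points of type B, and put $e=e_1(P)$. Each face of type A has two nonparallel edges, whose directions are among at most $e-b$ remaining ones. Different faces give different pairs. Therefore $N-1\le b+\binom{e-b}2$. The right side is convex in $b$, so it is largest at $b=0$ or $b=e$. □

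We next show that these bounds are attained on $Q$, distinguishing the cases $\operatorname{rank}[c,d]=1$ and $\operatorname{rank}[c,d]=2$.

All our examples satisfy the usual second order sufficient condition. Each variable at a bound has a positive derivative in the inward direction. At most one variable is not at a bound, and for it $\partial_if=0<\partial_i^2f$. We call such points *nondegenerate minima*. They are strict local minimum points, and they persist under small changes of the data.

## III. Case $\operatorname{rank}[c,d]=1$

Let $\mathcal H$ be the space of functions
$$\eta(v)=\alpha v+(\gamma v+\beta)v^{-p},\qquad v>0.$$
It contains a strictly concave function: one of $\pm v^{-p}$ if $p\neq-1$, and $-v^2$ if $p=-1$.

**Theorem 6** *The maximum of $N(f,Q)$ is $2$ among the functions (1) with $\operatorname{rank}[a,c,d]=1$, and $n+1$ among those with $\operatorname{rank}[c,d]=1$.*

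**Proof** Both upper bounds follow from Theorem 5 ii), since $Z$ is a segment in the first case.

Let $\eta\in\mathcal H$ be strictly concave, and put $v=1+\sum_kx_k$. The function $\eta(v)-\eta'(3/2)v$ has nondegenerate minima at $(0,\dots,0)$ and $(1,\dots,1)$. Next consider
$$f(x)=\eta(v)-\sum_k\eta'(k+\tfrac12)\,x_k .$$
For $0\le j\le n$, take the vertex whose first $j$ coordinates are $1$ and whose other coordinates are $0$. There $\partial_kf=\eta'(j+1)-\eta'(k+\frac12)$ is negative for $k\le j$ and positive for $k>j$. These $n+1$ vertices are nondegenerate minima. □

## IV. Case $\operatorname{rank}[c,d]=2$

### IV.A. A family of examples

Fix $n$ and $p$, and let $0<\varepsilon\le\delta$. Asymptotic statements refer to $\delta\to0$ and are uniform in $\varepsilon$. We write $X\sim Y$ for $X=(1+o(1))Y$. Put
$$r=-\delta,\qquad q_k=(1+\delta)r^{k-1},\qquad m_k=-\varepsilon r^{k-1},\qquad \theta(v)=\frac2p\left(1-(v/2)^{-p}\right).$$
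Then $\theta'>0$, $\theta(2)=0$ and $\theta'(2)=1$.

Let $B$ be the box of points $\xi$ with $\xi_k$ between $0$ and $q_k$ for every $k$, and set
$$v=1+\sum_k\xi_k,\qquad U=\frac{\varepsilon}{1-\delta}+\sum_km_k\xi_k .$$
Choose $\eta\in\mathcal H$ with $\eta'(2)=0$ and $\eta''(2)=1$, which is possible for every $p\neq0$. The function $\eta$ may depend on $\delta$, provided that its coefficients stay bounded. For constants $\theta_k=o(1)$, to be chosen, define

$$f(\xi)=\eta(v)+\theta(v)U-\sum_km_k\theta_k\xi_k . \tag{4}$$

The substitution $\xi_k=\min\{0,q_k\}+|q_k|x_k$ identifies $B$ with $Q$. It turns (4) into a function (1), with $d_k=|q_k|$ and $d_0=1-O(\delta)>0$. We have

$$\partial_kf=\rho+m_k(\theta(v)-\theta_k),\qquad \rho=\eta'(v)+\theta'(v)U . \tag{5}$$

The inward derivative is positive at $\xi_k=0$ if $q_k\partial_kf>0$, and at $\xi_k=q_k$ if $q_k\partial_kf<0$.

Two observations will be used repeatedly.

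*Zeros.* On a line through a vertex of $B$ parallel to the $i$-th axis, use $v$ as a parameter, and let $R$ be $\rho$ or $\partial_if$. Near $v=2$ we have $R-\eta'\to0$ in the $C^1$ norm, so $R'(v)=1+O(|v-2|)+o(1)$. Consequently, if $\bar v\to2$, then $R$ has a zero $\hat v$ with

$$\hat v-\bar v\sim-R(\bar v),\qquad R'(\hat v)>0. \tag{6}$$

*Signs.* Put $T_j=\{j,j+2,j+4,\dots\}\cap\{1,\dots,n\}$. We also allow $j=\infty$, with $T_\infty=\emptyset$ and $r^\infty=0$. If $C_1$ and $C_2$ tend to positive limits, then for small $\delta$

$$q_k\left(C_1\delta r^{k-1}-C_2r^{j-1}\right)\ \text{ is negative for } k\in T_j \text{ and positive for } k\notin T_j. \tag{7}$$

Indeed, this number has the sign of $C_1\delta-C_2r^{j-k}$. The latter is positive when $j-k$ is odd or at least $2$, and negative when $j-k$ is even and nonpositive.

We first place minima on the edges of the box.

**Lemma 7** *For small $\delta$ there are constants $\theta_k=O(\varepsilon\delta)$ such that (4) has nondegenerate minima in the relative interiors of $\binom n2+1$ different edges of $B$.*

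**Proof** Let $1\le i\le n$ and $j\in\{i+2,\dots,n\}\cup\{\infty\}$. The number of such pairs is $\binom{n-1}2+n=\binom n2+1$. Let $L_{ij}$ be the line on which $\xi_i$ is free, $\xi_k=q_k$ for $k<i$ and for $k\in T_j$, and all other coordinates vanish. These lines are distinct.

We have
$$\sum_{k<i}q_k=1-r^{i-1},\qquad \sum_{k<i}m_kq_k=-\varepsilon\,\frac{1-\delta^{2i-2}}{1-\delta}.$$
Therefore, on $L_{ij}$,

$$\xi_i=r^{i-1}+(v-2)-\sum_{k\in T_j}q_k,\qquad U=\frac{\varepsilon\delta^{2i-1}}{1-\delta}+m_i(v-2)+\Delta_{ij}, \tag{8}$$

where
$$\Delta_{ij}=\sum_{k\in T_j}(m_k-m_i)q_k\sim-m_ir^{j-1}.$$

The function $\rho$ does not involve the constants $\theta_k$. By (6) with $\bar v=2$, it has a zero $v_i$ on $L_{i\infty}$ with $v_i-2\sim-\varepsilon\delta^{2i-1}$. Define
$$\theta_i=\theta(v_i)\sim-\varepsilon\delta^{2i-1}.$$

By (5) and (8), the value of $\partial_if$ on $L_{ij}$ at $v=v_i$ is $\theta'(v_i)\Delta_{ij}$. By (6), $\partial_if$ has a zero $v_{ij}$ on this line, at which $\partial_i^2f>0$ and
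$$\tau:=\theta(v_{ij})-\theta_i\sim m_ir^{j-1}.$$
Since $j\ge i+2$, we have $\tau=O(\varepsilon\delta^{2i})$ and $v_{ij}-2=O(\varepsilon\delta^{2i-1})$. Then (8) gives
$$\frac{\xi_i}{q_i}=\frac{1+O(\delta^2)}{1+\delta}\in(0,1).$$
So the point lies in the relative interior of an edge of $B$.

It remains to check the other variables. At this point $\rho=-m_i\tau$, so
$$\partial_kf=m_k(\theta_i-\theta_k)+(m_k-m_i)\tau .$$
If $k<i$, the first term dominates and $\partial_kf\sim m_k\varepsilon\delta^{2k-1}$. Hence $q_k\partial_kf<0$, as required at $\xi_k=q_k$. If $k>i$, then
$$\partial_kf=\varepsilon^2\delta^{2i-2}\left[(1+o(1))\,\delta r^{k-1}-(1+o(1))\,r^{j-1}\right],$$
and (7) gives the required signs. □

When $p\ne\pm1$, the choice of $\eta$ leaves one more degree of freedom. The function
$$v^{p+1}\eta'(v)=\alpha v^{p+1}+(1-p)\gamma v-p\beta$$
is affine or has a nowhere vanishing second derivative. Unless $\alpha=\gamma=\beta=0$, it therefore has at most two positive zeros, counted with multiplicity. It follows that $\eta'(1)$, $\eta'(2)$ and $\eta''(2)$ can be prescribed freely, and that they determine $\eta$ linearly. We use this freedom to create minima at vertices as well.

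**Lemma 8** *Let $p\ne\pm1$ and $\varepsilon=\delta$, and require also $\eta'(1)=-\theta'(1)\delta/(1-\delta)$. For any constants $\theta_k=o(1)$ and small $\delta$, the function (4) has nondegenerate minima at $n$ vertices of $B$, all with $\xi_1=0$.*

**Proof** As $\delta\to0$, $\eta$ tends to a function $\eta_0\in\mathcal H$ with $\eta_0'(1)=\eta_0'(2)=0$ and $\eta_0''(2)=1$. These two zeros of $\eta_0'$ are simple and there are no others. Hence $\eta_0''(1)<0$.

For $j\in\{2,\dots,n\}\cup\{\infty\}$, take the vertex with $\xi_k=q_k$ for $k\in T_j$ and $\xi_k=0$ otherwise. There
$$v-1\sim r^{j-1},\qquad U-U(0)=O(\delta^{2j-1}),\qquad U(0)=O(\delta).$$
The choice of $\eta'(1)$ makes $\rho$ vanish at $\xi=0$. So $\rho\sim\eta_0''(1)r^{j-1}$ at our vertex, and (5) becomes
$$\partial_kf=(-\theta(1)+o(1))\,\delta r^{k-1}-(-\eta_0''(1)+o(1))\,r^{j-1}.$$
Since $\theta(1)<0$, (7) applies to every $k$. □

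### IV.B. The exact bounds

Our main result now follows.

**Theorem 9** *For every $n\ge1$ and every fixed $p\ne0$, the maximum of $N(f,Q)$ over the functions (1) is*
$$\frac{n(n+1)}2+1\quad\text{if } p\ne\pm1,\qquad\qquad \max\left\{n,\frac{n(n-1)}2\right\}+1\quad\text{if } p=\pm1 .$$

**Proof** The upper bounds are i) and iv) of Theorem 5. For $p\ne\pm1$, take $\varepsilon$ and $\eta$ as in Lemma 8, and the constants $\theta_k$ as in Lemma 7. The resulting function has $\binom n2+1$ minima inside edges and $n$ minima at vertices. For $p=\pm1$, use Theorem 6 and Lemma 7. □

Under the rank condition of [3, Theorem 3], the maximum is only linear in $n$.

**Theorem 10** *Let $n\ge2$ and $p\ne0,\pm1$. The maximum of $N(f,Q)$ among the functions (1) with $\operatorname{rank}[a,c,d]\le2$ is $n+2$.*

**Proof** Since $\dim Z\le2$, we have $e_2(Z)\le1$, and Theorem 5 i) gives the upper bound.

For the example, take $\varepsilon$ and $\eta$ as in Lemma 8, and enlarge the range of $\xi_1$ to $[0,2]$. Let $L^+$ and $L^-$ be the lines on which $\xi_2,\dots,\xi_n$ are all at their upper and lower bounds, respectively. At equal values of $v$,
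$$U|_{L^+}-U|_{L^-}=\sum_{k\ge2}(m_k-m_1)|q_k|>0 .$$
Thus $\rho$ is larger on $L^+$ than on $L^-$. On each line it increases through a zero which tends to $2$. Choose $\bar v$ strictly between these zeros, and put $\theta_k=\theta(\bar v)$ for all $k$. Up to a constant, $f=\eta(v)+(\theta(v)-\theta(\bar v))U$, so the rank is at most two.

At $\bar v$, the derivative $\partial_1f=\rho$ is positive on $L^+$ and negative on $L^-$. By (6) it has zeros $v^+<\bar v$ on $L^+$ and $v^->\bar v$ on $L^-$, with $\partial_1^2f>0$ and $\xi_1\to1$. At these points,
$$\partial_kf=(m_k-m_1)(\theta(v^\pm)-\theta(\bar v)),\qquad k\ge2 .$$
This is negative on $L^+$ and positive on $L^-$, so both points are nondegenerate minima. Lemma 8 supplies $n$ more. □

Quadratic growth also requires the upper bounds on the variables.

**Theorem 11** *For $p\ne0,\pm1$, the maximum of $N(f,\mathbb R^n_+)$ over the functions (1) is $n+1$.*

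**Proof** The sections of the orthant are simplices on which $f$ is affine. So a strict local minimum point is the origin or lies on an open coordinate half-axis. Along a half-axis, the derivative of $f$ vanishes identically or has at most two zeros. Each half-axis therefore contains at most one such point.

Conversely, choose $\eta\in\mathcal H$ with $\eta'(1)=1$, $\eta'(2)=0$, $\eta''(2)=1$. With $v=1+\sum_kx_k$, put
$$f(x)=\eta(v)+\sum_k\left(k\varepsilon\,\theta(v)+\tfrac12k^2\varepsilon^2\right)x_k .$$
For small $\varepsilon>0$ the origin is a nondegenerate minimum. On the $i$-th half-axis, $\partial_if$ has a zero at $v=2-i\varepsilon+O(\varepsilon^2)$, with $\partial_i^2f>0$. There, for $k\ne i$,
$$\partial_kf=\partial_kf-\partial_if=\tfrac12(k-i)^2\varepsilon^2+O(\varepsilon^3)>0 .$$
This gives $n$ further nondegenerate minima. □

For several ratios we obtain the order of growth.

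**Corollary 12** *Fix $k\ge1$ and nonzero exponents $p_1,\dots,p_k$. For a linear function plus $k$ ratios of the type in (1), with these exponents, the maximum number of strict local minimum points on $Q$ is $\Theta(n^{2k})$.*

**Proof** Split the variables into $k$ nearly equal blocks and add the functions of Lemma 7, one for each block. This gives $\Omega(n^{2k})$ minima with positive inward derivatives and a positive definite Hessian in the free variables. They persist when the zero coefficients of the denominators are made slightly positive.

For the upper bound, project as in (a) onto a zonotope in $\mathbb R^{2k+1}$. It has $O(n^{2k})$ faces [12], and the objective becomes $w+\sum_lu_lv_l^{-p_l}$. A strict local minimum point in the relative interior of a face is also one on the affine hull of that face.

On any affine subspace, the strict local minimum points of this fixed function form a countable set. These sets form a definable family in the real exponential field, which is o-minimal [11]. In an o-minimal structure, a definable family of countable sets consists of finite sets of bounded cardinality. Each face therefore contributes a bounded number of points. □

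## V. Pseudoconvexity on the faces

### V.A. Pseudoconvexity on the edges

We now show that pseudoconvexity on the edges removes only $n$ of the $n(n+1)/2+1$ possible minima, even near a convex function.

**Theorem 13** *Let $p>0$, $p\ne1$. Among the functions (1) which are pseudoconvex on every edge of $Q$, the maximum of $N(f,Q)$ is $\binom n2+1$. Moreover, there is a function $f_0$ of the form (1), convex on $\mathbb R^n_+$, with the following property. Arbitrarily small changes of its data $a,c,c_0$ produce functions which attain this maximum and are strictly convex in each variable on $\mathbb R^n_+$.*

**Proof** The upper bound is Theorem 5 iii). Take $\eta(v)=\alpha v+\lambda((p-1)v+1)v^{-p}$, for which
$$\eta''(v)=\lambda pv^{-p-2}\left((p-1)^2v+p+1\right).$$
Choose $\lambda>0$ and $\alpha$ so that $\eta''(2)=1$ and $\eta'(2)=0$. Fix a small $\delta$ in Lemma 7 and let $\varepsilon\to0$. In the variables $x$, the data $d,d_0$ stay fixed, while $a,c,c_0$ tend to those of the convex function $f_0=\eta(v)$.

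For any function (1),
$$\partial_k^2f=pd_k^2v^{-p-2}\left[(p+1)u-2\frac{c_k}{d_k}v\right].$$
For $f_0$ the bracket is $\lambda((p-1)^2v+p+1)$. This is an affine function of $x$ with positive coefficients and a positive constant term. The same is therefore true for small $\varepsilon$. □

### V.B. Pseudoconvexity on the two-dimensional faces

Faces of one more dimension are enough for the local-global property. We first note that a saddle point excludes pseudoconvexity, even when it lies at a corner.

**Lemma 14** *Let $K\subseteq\mathbb R^2$ be convex with nonempty interior, and let $\varphi$ be of class $C^2$ near $K$. If $\nabla\varphi(z_0)=0$ and $\det\nabla^2\varphi(z_0)<0$ for some $z_0\in K$, then $\varphi$ is not pseudoconvex on $K$.*

**Proof** Otherwise $\varphi$ is quasiconvex on $K$ and attains its minimum at $z_0$. The quadratic form
$$q(\zeta)=\lim_{t\to0^+}t^{-2}\left(\varphi(z_0+t\zeta)-\varphi(z_0)\right)$$
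is then nonnegative and quasiconvex on $K-z_0$. In suitable linear coordinates $q=\zeta_1\zeta_2$. Take an interior point $\zeta$ of $K-z_0$ with $q(\zeta)>0$. The function $q((1+t)\zeta_1,(1-t)\zeta_2)=(1-t^2)q(\zeta)$ has a strict maximum at $t=0$, contrary to quasiconvexity. □

**Theorem 15** *If a function (1) is pseudoconvex on every face of $P$ of dimension at most two, then every stationary point is a global minimum point on $P$.*

**Proof** A stationary point at level $v$ has value $\Psi(v)$. Suppose that $\Psi(v')<\Psi(v)$ for some $v'>v$; the case $v'<v$ is symmetric. Let $\bar v<v'$ be the largest maximum point of $\Psi$ on $[v,v']$. There is a stationary point $\bar z$ at level $\bar v$: the given one if $\bar v=v$, and one provided by Lemma 3 otherwise.

Apply Lemma 2 at $\bar v$. On $E^+$, just to the right of $z^+$, we have $F<F(z^+)$. By (b), pseudoconvexity on the edges gives $y^+<\mu(z^+)$. On the other hand, $\mu(\bar z)\le y^+$ by (3). So some $z_0\in[\bar z,z^+]$, with $z_0\ne z^+$, satisfies $\mu(z_0)=y^+$.

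The face $G(\bar v,y^+)$ contains $E^+$ and $z_0$, so it is two-dimensional. On its plane, $u$ and $v$ are coordinates, and $F$ is an affine function plus $uv^{-p}$. This restriction has a critical point at $z_0$, with Hessian determinant $-p^2\bar v^{-2p-2}<0$. By (b), $z_0$ lies in a part of this face which is the injective image of a two-dimensional face of $P$. On that part $F$ is pseudoconvex, contrary to Lemma 14. □

The next example shows that Theorem 15 covers functions of rank three. By [3, Theorem 3], these are not pseudoconvex on any convex set with nonempty interior.

**Example 16** Let $n\ge3$, $p>0$, $p\ne1$. Choose data with distinct ratios $c_k/d_k$ and with $(1-p)u>0$ on $Q$. On each two-dimensional face of $Q$, $u$ and $v$ are coordinates and the gradient of $uv^{-p}$ does not vanish. In the direction $(pu/v,1)$, which is orthogonal to the gradient, the second derivative is $p(1-p)uv^{-p-2}>0$. Both properties persist near each face when a small term $a^Tx$ is added. The second order criterion recalled in [3, Theorem 2] then gives pseudoconvexity on all these faces. The vector $a$ can be taken outside the span of $c$ and $d$.

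**Remark 17** Lemma 14 conflicts with [3, Theorem 30], which gives conditions for pseudoconvexity on the orthant when $\operatorname{rank}[c,d]=2$ and $\nabla f(0)=0$. Those conditions are not sufficient. The function
$$f(x)=\tfrac23x_1+\tfrac12x_2+\frac{1+\frac43x_1+\frac32x_2}{(1+x_1+x_2)^2}=1+\tfrac13x_1(x_1+x_2)+O(|x|^3)$$
satisfies them, but has a saddle point at the origin. That theorem is not used here.

## VI. Conclusion

For $p\ne0,\pm1$ and $n\ge3$, the rank cases distinguished in [3] have the following exact worst-case behavior on a box.

| Case | Maximum number of strict local minima |
|---|---|
| $\operatorname{rank}[a,c,d]=1$ | $2$ |
| $\operatorname{rank}[a,d]=2$, $c$ a multiple of $d$ | $n+1$ |
| $\operatorname{rank}[a,c,d]=\operatorname{rank}[c,d]=2$ | $n+2$ |
| $\operatorname{rank}[a,c,d]=3$ | $n(n+1)/2+1$ |

The local-global property extends to rank three under pseudoconvexity on the two-dimensional faces, and these faces cannot be replaced by edges. Our examples also bear on the sequential methods suggested in [3]: a procedure which follows the optimal level solutions across all levels may have to visit $\binom n2+1$ edges of a box.

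Two questions remain open. Our extremal examples have widely different coefficients $d_k$, and we do not know the maximum on $Q$ when these are all equal. For two or more ratios we have found only the order of growth.
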